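# Data Reliability Comparison: An Optimal Factor of Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given two versions of a dataset, can we tell which has fewer errors when the ground truth is hidden? In the reliability scoring model of Chen, Feng, Kattuman and Yu, the only evidence comes from an unknown experiment on the true data, and each version is scored in isolation. We ask what changes when the versions are compared directly. Suppose each misreports at most a fraction $\eta\le 1/2$ of every true class, with arbitrarily correlated errors. We give a *row-space comparator*, computed by two linear programs, that identifies the better version whenever the error counts differ by a factor greater than $(1+\eta)/(1-\eta)$. A factor of three therefore suffices for all invertible diagonally dominant misreports, whatever the number of labels or the class imbalance. With four or more labels, this factor is optimal for every $\eta\le 1/2$, no finite factor is possible for $\eta>1/2$, and isolated scores achieve no finite factor for any $\eta>0$. We also determine the optimal factor for arbitrary metrics on the labels, give a finite-sample estimator, and rank any number of versions within a factor of five.

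## 1 Introduction

The same records often reach a decision-maker in several versions. Two vendors label the same images, a hospital resubmits its diagnoses, or an agency revises a series. The decision-maker wants the version with fewer errors. Agreement between versions is weak evidence, because one may be copied from the other or both may share a bias.

Chen et al. [2026] introduced a model for such problems, in which the evaluator sees the outcomes of an unknown statistical experiment on the true data. Their Gram determinant score assigns a number to each reported dataset. Suppose there are $d$ labels, class sizes differ by a factor of at most $L$, and error rates are at most $1/(64L^2d^2)$. Then their score prefers a dataset whenever its rival has more than $4L$ times as many errors. They also show that no score orders all diagonally dominant reports by their number of errors.

A score faces two obstacles: it does not know the truth, and it must value one dataset without seeing the other. Which obstacle causes these limits? We show that most of the loss comes from the second, and we determine exactly how much comes from the first. Our contributions are as follows.

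- We formalize reliability *comparison* in the same model, with no independence assumption between the reports. (Section 2)
- We prove limits for scores and for comparators when each report mislabels at most a fraction $\eta$ of each class. (Section 3)
- We give a comparator that meets these limits. It resolves error ratios above $(1+\eta)/(1-\eta)$ for Hamming distance, and above $1/(1-2\eta)$ for every metric. Its value does not depend on the experiment. (Section 4.1)
- We give estimators for the comparator and extend it to rankings of many datasets. (Sections 4.2 and 4.3)

Under the hypotheses of Chen et al., the factor $4L$ improves to at most $1/(1-\frac{1}{32Ld})$. This improvement uses only the two joint distributions from which the two Gram determinant scores would be computed (Proposition 4.4).

The comparator has a geometric description. Each true class has a frequency vector over pairs of reported labels. The experiment hides these $d$ vectors but reveals their span. The span usually contains many candidate truths, and our main inequality bounds how much two of them can disagree about which report is better.

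### 1.1 Related Work

The closest work is Chen et al. [2026], from which we take the model, the orderings and the notion of experiment agnosticism. Their score builds on the determinant mutual information of Kong [2020]. Kong [2026] shows that determinant factors are unavoidable in polynomial dependence measures that vanish at independence and satisfy data processing. These works evaluate one joint distribution at a time.

A second line of work recovers the error rates themselves under stronger assumptions. Dawid and Skene [1979], Parisi et al. [2014] and Jaffe et al. [2015] rely on labelers being independent given the truth. Hu [2008] uses conditional independence with an instrument. Katz-Samuels et al. [2019] require the class-conditional distributions to be jointly irreducible. We make none of these assumptions, and the error rates are not identified in our setting.

Optimizing over all explanations of the data is the standard method of partial identification; see Molinari [2008] and, for linear programs, Finkelstein et al. [2020]. Our contribution is a sharp multiplicative bound on how far the explanations can disagree.

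A factor of three also appears in density selection [Devroye and Lugosi 2001] and metric voting [Anshelevich et al. 2018], where the case of two candidates follows from the triangle inequality. Here two explanations are related by a matrix that can have negative entries, and the main work is to control the resulting cancellation. One step uses the classical choice of a basis of maximum volume, as in Auerbach's lemma and barycentric spanners [Awerbuch and Kleinberg 2008].

## 2 Model

### 2.1 Basic Setup

Let $\mathcal X=[d]$ with $d\ge2$, and let $\mathcal Y$ be a finite set with $|\mathcal Y|\ge d$. There are unobserved *true data* $x\in\mathcal X^N$ and two *reports* $\hat x,\hat x'\in\mathcal X^N$. All three are fixed vectors.

An *experiment* is a column-stochastic $|\mathcal Y|\times d$ matrix $P$. The evaluator sees both reports and independent observations $y_n\sim P_{x_n}$, but does not know $P$. Throughout, $P$ ranges over $\mathcal P_{\rm indep}$, the experiments with linearly independent columns.

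### 2.2 Representation of a Pair of Reports

A *cell* is a pair $(i,j)$ of reported labels. It is an *agreement cell* if $i=j$. The *table* of $(x,\hat x,\hat x')$ is the $d\times d^2$ matrix $R$ with rows

$$R_k(i,j)=\frac1N\sum_{n=1}^N\mathbf 1[x_n=k,\ \hat x_n=i,\ \hat x_n'=j].$$

Its marginals $Q(k,i)=\sum_jR_k(i,j)$ and $Q'(k,j)=\sum_iR_k(i,j)$ are the *misreport matrices* of the two reports. The joint distribution of observations and cells is $J=PR$.

For a vector $w$ indexed by cells, let $|w|$ be the sum of its entries, and set

$$e_k(w)=\sum_{i\ne k}\sum_jw(i,j),\qquad e_k'(w)=\sum_i\sum_{j\ne k}w(i,j).$$

These are the errors of the two reports if $w$ has true label $k$. For $\eta>0$, define the cone

$$\mathcal C_k=\{w\ge0:\ e_k(w)\le\eta|w|,\ e_k'(w)\le\eta|w|\}.$$

An *$\eta$-table* is a real matrix whose $k$-th row lies in $\mathcal C_k$ for every $k$. Its entries need not sum to one.

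Let $\mathcal Q^\eta$ be the set of invertible misreport matrices in which at most a fraction $\eta$ of each row lies off the diagonal. Thus $\mathcal Q^{1/2}$ consists of the invertible members of the diagonally dominant class $\mathcal Q_{\rm dom}$ of Chen et al. For $\eta<1/2$, invertibility follows from strict diagonal dominance once every label occurs in $x$. No balance between classes is required.

### 2.3 Reliability Orderings and Comparators

Fix a metric $\operatorname{dist}$ on $\mathcal X$. The errors of the reports are

$$h(R)=\sum_{k,i}Q(k,i)\operatorname{dist}(k,i),\qquad h'(R)=\sum_{k,j}Q'(k,j)\operatorname{dist}(k,j).$$

We write $g=h'-h$ for the *gap* and $H=h+h'$ for the *total error*.

For $\alpha\in(0,1]$, the *$\alpha$-dist ordering* puts $\hat x\succ\hat x'$ if $h<\alpha h'$, and $\hat x'\succ\hat x$ if $h'<\alpha h$. For the discrete metric it is the *$\alpha$-Hamming ordering*. A larger $\alpha$ orders more pairs and is harder to preserve.

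**Definition 2.1.** A *comparator* is a real function $C(J)$. It *preserves* $\succ$ on $\mathcal Q^\eta$ if, for every $P\in\mathcal P_{\rm indep}$ and all data with $Q,Q'\in\mathcal Q^\eta$,

$$\hat x\succ\hat x'\ \Rightarrow\ C(PR)>0,\qquad \hat x'\succ\hat x\ \Rightarrow\ C(PR)<0.$$

A comparator is *unlinked* if it depends only on $(PQ,PQ')$. A *score* $S$ preserves $\succ$ if the comparator $S(PQ)-S(PQ')$ does.

This is the partial-knowledge setting of Chen et al., in which the joint distribution is given. Section 4.2 treats the detail-free setting, where it must be estimated.

## 3 Impossibility Results for Reliability Comparison

We first show that small error rates do not help a score when class sizes are unrestricted.

**Proposition 3.1.** *Let $d\ge4$. For every $\eta>0$ and $\alpha>0$, no score preserves the $\alpha$-Hamming ordering on $\mathcal Q^\eta$.*

The proof builds a long cycle of joint distributions, each of which must score above the next. Such a cycle does not obstruct a comparator. A comparator is forced to fail only when a single input has two explanations that order the reports in opposite ways.

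**Proposition 3.2.** *The following limits hold on $\mathcal Q^\eta$.*

1. ***Hamming ordering.*** *If $d\ge3$, $\eta\le\frac12$ and $\alpha>\frac{1-\eta}{1+\eta}$, no comparator preserves the $\alpha$-Hamming ordering.*
2. ***Beyond diagonal dominance.*** *If $d\ge4$ and $\eta>\frac12$, no comparator preserves the $\alpha$-Hamming ordering for any $\alpha>0$.*
3. ***Metric orderings.*** *If $d\ge4$, $\eta\le\frac12$ and $\alpha>1-2\eta$, there is a metric for which no comparator preserves the $\alpha$-dist ordering.*
4. ***Unlinked comparators.*** *If $d\ge3$, $\frac13<\eta\le\frac12$ and $\alpha>\frac{(1-\eta)^2}{1-\eta+2\eta^2}$, no unlinked comparator preserves the $\alpha$-Hamming ordering.*

The threshold in part 4 is strictly smaller than the one in part 1. At $\eta=1/2$ they are $1/4$ and $1/3$. The proofs are in Appendix A.

## 4 The Row-Space Comparator

Since $P$ has a left inverse, $J=PR$ and $R$ have the same row space. Since $P$ is column-stochastic, their rows also have the same sum. Our comparator uses only these two facts.

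**Definition 4.1.** For a subspace $W$ and a vector $r$, let $\mathcal E_\eta(W,r)$ be the polytope of $\eta$-tables whose rows lie in $W$ and sum to $r$. We call its members *explanations*. Set

$$\theta=\begin{cases}\eta&\text{for Hamming distance, with }\eta\le\frac12,\\[2pt] \dfrac{\eta}{1-\eta}&\text{for any other metric, with }\eta<\frac12,\end{cases}$$

and define

$$C_\eta(W,r)=\frac12\Big[\max_{\mathcal E_\eta(W,r)}(g-\theta H)+\min_{\mathcal E_\eta(W,r)}(g+\theta H)\Big].$$

The value is zero if there is no explanation. The ***row-space comparator*** is $C(J)=C_\eta(W,r)$, where $W$ is the row space of $J$ and $r$ is the sum of its rows.

Since $g$ and $H$ are linear, both optimizations are linear programs.

### 4.1 Preserving Reliability Orderings and Invariance

**Theorem 4.2.** *If $Q,Q'\in\mathcal Q^\eta$, then $C(PR)$ has the same value for every $P\in\mathcal P_{\rm indep}$, and*

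$$|C(PR)-(h'-h)|\le\theta\,(h+h').\tag{1}$$

*Consequently, on $\mathcal Q^\eta$ the row-space comparator preserves*

1. *the $\frac{1-\eta}{1+\eta}$-Hamming ordering, for every $\eta\le\frac12$, and*
2. *the $(1-2\eta)$-dist ordering, for every metric and every $\eta<\frac12$.*

Both constants are optimal by Proposition 3.2. For $d\ge4$, the best Hamming constant therefore falls continuously from $1$ to $1/3$ as $\eta$ grows to $1/2$, and then drops to zero.

For comparison, the Gram determinant score is proved to preserve the $\frac1{4L\Delta}$-dist ordering, where $\Delta$ is the aspect ratio of the distance. That result assumes $L$-balanced classes and error rates at most $1/(64L^2d^2)$. Each class then has frequency at least $1/(Ld)$, so those reports lie in $\mathcal Q^{1/(64Ld)}$. On them, Theorem 4.2 gives $\alpha=1-\frac1{32Ld}$ for every metric.

The theorem rests on the following inequality.

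**Theorem 4.3 (Exchange inequality).** *Let $R$ be an $\eta$-table whose marginal $Q$ is invertible. Let $W$ be its row space and $r$ the sum of its rows. With $\theta$ as in Definition 4.1, all $R^1,R^2\in\mathcal E_\eta(W,r)$ satisfy*

$$g(R^1)-g(R^2)\le\theta\,\big(H(R^1)+H(R^2)\big).\tag{2}$$

*Proof of Theorem 4.2.* Neither $W$ nor $r$ depends on $P$, and the true table is an explanation. By (2),

$$g(R)-\theta H(R)\le\max(g-\theta H)\le\min(g+\theta H)\le g(R)+\theta H(R).$$

This gives (1). The left end equals $(1-\theta)h'-(1+\theta)h$, which is positive when $h<\frac{1-\theta}{1+\theta}h'$. Likewise the right end is negative when $h'<\frac{1-\theta}{1+\theta}h$. Substituting the two values of $\theta$ finishes the proof. ∎

To see where (2) comes from for Hamming distance, write $R^2=MR^1$, where the columns of $M$ sum to one. If $M\ge0$, the second explanation just reassigns a share of each class to other classes. A reassigned unit of mass changes the gap by at most $2\eta$. Each report is wrong about that unit in at least one explanation, so the unit contributes at least $2$ to $H(R^1)+H(R^2)$.

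When $M$ has negative entries, large reassignments can cancel and cost little. The proof in Appendix B first chooses, from the rows of both explanations, a basis of maximum volume. It then uses the agreement cells to limit cancellation. Near $\eta=1/2$ a class may have no mass on those cells, so each class is weighted by how firmly the reports agree on it.

For smaller $\eta$, the reports need not be linked record by record. Apply Definition 4.1 with the $d\times2d$ matrix $[Q\ \ Q']$ in place of $R$, and with $|w|$ the common sum of the two halves of $w$. The required $W$ and $r$ can be read from $[PQ\ \ PQ']$.

**Proposition 4.4.** *For Hamming distance and $\eta\le\frac13$, this unlinked comparator satisfies (1). Hence it preserves the $\frac{1-\eta}{1+\eta}$-Hamming ordering on $\mathcal Q^\eta$.*

Together with Proposition 3.2, this shows that for $d\ge3$ and $\eta\le1/2$, linking the records improves the optimal constant exactly when $\eta>1/3$.

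### 4.2 Estimators for the Comparator

This subsection concerns Hamming distance. Let $\bar J$ be the empirical joint frequency of observations and cells. Its row space may have the wrong dimension and may contain no explanation close to the truth. We therefore project and smooth before solving the linear programs.

**Definition 4.5 (Smoothed estimator).** Fix $\xi>0$ with $\eta+2\xi<\frac12$. Let $r$ be the vector of cell frequencies, which is observed exactly.

1. Among the $d$-dimensional subspaces containing $r$, choose $\hat W$ to minimize the sum of squared distances from the rows of $\bar J$. A singular value decomposition finds it.
2. Let $\Lambda(w)=w+\xi|w|u$, where $u$ is the uniform distribution on cells. Return $\bar C=C_{\eta+2\xi}(\Lambda\hat W,\Lambda r)$.

**Proposition 4.6.** *Let $Q,Q'\in\mathcal Q^\eta$ and $\rho\in(0,1)$. Let $\sigma$ be the smallest singular value of $P$, and $q_{\min}$ the smallest class frequency. If*

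$$N\ge\frac{16\,d^4\big(1+\sqrt{\ln(1/\rho)}\big)^2}{(\sigma\, q_{\min}\,\xi)^2},$$

*then $|\bar C-(h'-h)|\le\eta(h+h')+5\xi$ with probability at least $1-\rho$.*

The estimator does not need $\sigma$ or $q_{\min}$, and the bound has no explicit dependence on $|\mathcal Y|$. A minimum-distance estimator also covers the endpoint $\eta=1/2$, without an explicit sample size.

**Proposition 4.7.** *For every $\eta\le\frac12$ there is a statistic of $\bar J$ that asymptotically preserves the $\frac{1-\eta}{1+\eta}$-Hamming ordering on $\mathcal Q^\eta$. That is, for each $P$ and each table of an ordered pair, its expectation has the correct sign for all large $N$.*

The proofs are in Appendix C.

### 4.3 Ranking Many Datasets

Pairwise comparisons need not be transitive, so we also give scores for a pool of $m$ reports. A cell is now an $m$-tuple of labels, and at most $N$ cells are occupied. An explanation must satisfy the bound $\eta$ for every report. Let $h_s$ denote the error of report $s$.

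**Theorem 4.8.** *Suppose all $m$ misreport matrices lie in $\mathcal Q^\eta$. From $J$ one can compute, by linear programming and matrix inversion, numbers $S_1,\dots,S_m$ such that $h_s<\alpha h_t$ implies $S_s>S_t$. This is possible with*

1. *$\alpha=\frac{1-\theta}{1+3\theta}$, which is $\frac15$ for Hamming distance on $\mathcal Q^{1/2}$, and*
2. *$\alpha=\frac{1-3\eta}{1-\eta}$, for every metric and every $\eta<\frac13$.*

The first rule scores each report by its smallest error over all explanations. The second constant is $1-2\eta-O(\eta^2)$, which is optimal to first order by Proposition 3.2. There is no conflict with Proposition 3.1, because $S_s$ depends on the whole pool. The proof is in Appendix D.

## 5 Discussion

*What the evaluator must know.* The comparator needs an upper bound $\eta$ on the error rate within each class. For Hamming distance, $\eta=1/2$ is valid whenever both reports are invertible and diagonally dominant. As in Chen et al., the observation of a record must depend only on its true label.

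*The role of imbalance.* Rare classes increase the sample size in Proposition 4.6, but they do not affect the limiting factor. For isolated scores they rule out every finite factor, even when the joint distributions are known exactly.

*Scope of the impossibility results.* Section 3 concerns functions of the joint distribution, as do the impossibility results of Chen et al. Its constructions need three or four labels, and we do not claim optimality for binary data.

## 6 Conclusion

Two versions of a dataset can be compared without ground truth within a factor of $(1+\eta)/(1-\eta)$, and for three or more labels no better factor is possible. The guarantee allows any class sizes and any correlation between errors, and it extends exactly as far as diagonal dominance.

The best constant for a transitive ranking of arbitrarily many datasets remains open. On $\mathcal Q^{1/2}$ our results place it between $1/5$ and $1/3$. The exact constant for unlinked comparison with $\eta>1/3$ is also open.

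# Appendix

Throughout, $\lambda=1-\eta$.

## A Proofs and Details in Section 3

### A.1 Proof of Proposition 3.1

Shrinking $\eta$, we may assume it is rational and at most $1/4$. Fix an integer $n>2/\alpha$ and set $\xi=\eta/n$. Call $\{1,2\}$ the first block and $\{3,4\}$ the second. Define three row-stochastic matrices, each fixing all labels not mentioned.

- $F_1$ exchanges labels $1$ and $2$ with probability $\xi$.
- $F_2$ exchanges labels $3$ and $4$ with probability $\xi$.
- $A$ replaces a label of the first block, with probability $\xi$, by a uniform label of the second.

These matrices are invertible and commute. Let $J_0$ be a diagonal joint distribution with positive rational diagonal. For integers $a,b,c\ge0$, put

$$J(a,b,c)=J_0A^aF_1^bF_2^c,$$

padded with zero rows if $|\mathcal Y|>d$. Write $S(a,b,c)$ for its score.

Let $m_1,m_2$ be the total masses of the columns in the two blocks. They depend only on $a$, and their sum $m$ is constant. Choose $J_0$ so that $2m_2<\alpha m_1$ at $a=0$. Then choose $T$ so that $2m_1<\alpha m_2$ at $a=T$.

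Each $J(a,b,c)$ factors as $PD$, with $P\in\mathcal P_{\rm indep}$ and $D$ diagonal. Take $D$ as the class frequencies of the true data. A report with misreport matrix $DK$ then has joint distribution $J(a,b,c)K$. We use the following choices of $K$, all of which have $DK\in\mathcal Q^\eta$.

| $K$ | $I$ | $A$ | $F_i$ | $F_i^2$ | $F_1^nF_2^n$ |
|---|---|---|---|---|---|
| Hamming error | $0$ | $\xi m_1$ | $\xi m_i$ | $\le2\xi m_i$ | $\frac m2\big(1-(1-2\xi)^n\big)\ge\frac{m\eta}2$ |

A score preserving the $\alpha$-Hamming ordering must therefore satisfy

$$\begin{aligned}
S(0,b,c+2)&>S(0,b+1,c),\\
S(a,b,c)&>S(a+1,b,c),\\
S(T,b+2,c)&>S(T,b,c+1),\\
S(a+1,b,c)&>S(a,b+n,c+n).
\end{aligned}$$

Let $B=Tn$. Applying these four inequalities $B$, $T$, $B$ and $T$ times, respectively, gives

$$S(0,B,2B)>S(0,2B,0)>S(T,2B,0)>S(T,0,B)>S(0,B,2B),$$

a contradiction. ∎

### A.2 Proof of Proposition 3.2

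**Lemma A.1.** *Suppose $R$ and $\tilde R$ each have $d$ independent rows, with the same span and the same sum. Then $PR=\tilde P\tilde R$ for some $P,\tilde P\in\mathcal P_{\rm indep}$.*

*Proof.* Write $\tilde R=MR$ with $M$ invertible. Equality of the sums gives $\mathbf 1^\top M=\mathbf 1^\top$. Let $U$ be the $d\times d$ matrix with all entries $1/d$, and set

$$\tilde P=(1-s)U+sI,\qquad P=\tilde PM=(1-s)U+sM.$$

For small $s>0$, both are invertible and column-stochastic. Pad them with zero rows if necessary. ∎

In each part it suffices to find two tables as in Lemma A.1, with marginals in $\mathcal Q^\eta$, that order the reports in opposite ways. After normalization, every rational table is realized by data.

The thresholds are continuous in $\eta$. So in parts 1, 3 and 4 we may decrease $\eta$ slightly and assume it is rational and below $1/2$. Invertibility then follows from strict diagonal dominance.

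Let $[ij]$ be the unit vector of cell $(i,j)$. The rational constants $B$ and $\epsilon>0$ are large and small, respectively. Every label $k$ not mentioned has the error-free row $[kk]$ in both tables.

**Part 1.** Let $u=\lambda[22]+\eta[21]$ and $v=\lambda[33]+\eta[13]$. Listing rows, take

$$R=\big(B[11]+\epsilon u+v,\ \ u,\ \ \epsilon v\big),\qquad \tilde R=\big(B[11]+u+\epsilon v,\ \ \epsilon u,\ \ v\big).$$

As $\epsilon\to0$, the pair $(h,h')$ tends to $(1-\eta,1+\eta)$ for $R$ and to $(1+\eta,1-\eta)$ for $\tilde R$.

**Part 2.** Let $u=[12]+\epsilon[44]$ and $v=[33]+[44]$. Take

$$R=\big(B[11]+u,\ \ B[22],\ \ \epsilon v,\ \ \epsilon(v+\epsilon u)\big),$$

and obtain $\tilde R$ by moving $u$ from row 1 to row 2. In both tables, these four rows span the same space as $[11],[22],u,v$. Each marginal map is injective on that space, so all misreport matrices are invertible.

The error fractions of rows 3 and 4 tend to $1/2<\eta$. For $R$ we have $h=O(\epsilon)$ and $h'\ge1$, and for $\tilde R$ the reverse.

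**Part 3.** Put label 2 at distance $1$ from every other label, and all other distinct pairs at distance $\epsilon$. Let

$$u=(1-2\eta)[33]+\eta[32],\qquad v=(1-2\eta)[44]+\eta[24],$$

and take

$$R=\big(B[11]+u,\ \ B[22]+v,\ \ \epsilon(u+\eta[43]),\ \ \epsilon(v+\eta[43])\big).$$

Rows 3 and 4 have error fraction exactly $\eta$ in both reports, and their difference is $\epsilon(u-v)$. Exchanging $u$ and $v$ between rows 1 and 2 therefore gives a table $\tilde R$ with the same row space. As $\epsilon\to0$, the pair $(h,h')$ tends to $(1-2\eta,1)$ for $R$ and to $(1,1-2\eta)$ for $\tilde R$.

**Part 4.** We apply Lemma A.1 to matrices $[Q\ \ Q']$. Let $[i]$ be a unit vector of $\mathbb R^d$, and separate the halves of a row by a semicolon. Set

$$b_1=([1];\ \lambda[1]+\eta[2]),\quad b_2=(\lambda[2]+\eta[1];\ [2]),\quad b_3=(\lambda[3]+\eta[2];\ \lambda[3]+\eta[1]),$$

$$w_1=b_1-\eta b_2+\lambda b_3,\qquad w_2=b_2-\eta b_1+\lambda b_3.$$

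Both halves of $w_i$ equal $(1-\eta^2)[i]+\lambda^2[3]$. So its error fraction is $\lambda/2$, which is at most $\eta$ because $\eta\ge1/3$. The matrices

$$\big((1+\eta)b_1,\ w_2,\ \epsilon b_3\big)\quad\text{and}\quad\big(w_1,\ (1+\eta)b_2,\ \epsilon b_3\big)$$

have rows with the same span and the same sum. As $\epsilon\to0$, the pair $(h,h')$ tends to $(\lambda^2,\ \lambda^2+\eta+\eta^2)$ for the first and to the reversed pair for the second. Finally, $\lambda^2+\eta+\eta^2=1-\eta+2\eta^2$. ∎

## B Proofs and Details in Section 4.1

In Theorem 4.3 we may assume that the first marginal of $R^1$ is invertible. Indeed, this holds for the explanation $(1-\epsilon)R^1+\epsilon R$ for all but finitely many $\epsilon\in[0,1]$, and (2) is preserved under limits. The rows of $R^1$ then form a basis of $W$.

### B.1 Proof of Theorem 4.3 for Hamming Distance

Write $g_k=e_k'-e_k$ and $H_k=e_k+e_k'$. Then $g(R)=\sum_kg_k(R_k)$ and $H(R)=\sum_kH_k(R_k)$. The key step is to find one linear functional that approximates all the $g_k$.

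**Lemma B.1.** *Let $\eta\le\frac12$, and let $b_1,\dots,b_d$ be linearly independent with $b_k\in\mathcal C_k$. There is a linear functional $\phi$ on their span such that the following hold for every $k$.*

*(a) $|g_k(b_k)-\phi(b_k)|\le\eta H_k(b_k)$.*

*(b) If $w\in\mathcal C_k$, $v=tb_k$ with $t\ge0$, and $z=w-v\in\operatorname{span}\{b_l:l\ne k\}$, then*

$$|g_k(z)-\phi(z)|\le\eta\big(H_k(w)+H_k(v)\big).$$

*Proof of Theorem 4.3, given Lemma B.1.* Consider the $2^d$ ways of choosing $b_k\in\{R^1_k,R^2_k\}$ for each $k$. For each choice, the first marginals of $b_1,\dots,b_d$ form a diagonally dominant matrix with nonnegative diagonal. By Gershgorin's theorem its real eigenvalues are nonnegative, and hence so is its determinant.

Take a choice that maximizes this determinant. The maximum is positive, so $b_1,\dots,b_d$ is a basis of $W$. Let $w_k$ be the row not chosen. By Cramer's rule, the coefficient of $b_k$ in $w_k$ is the ratio of another of these determinants to the maximum. Thus

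$$w_k=t_kb_k+z_k,\qquad 0\le t_k\le1,\qquad z_k\in\operatorname{span}\{b_l:l\ne k\}.$$

Since $b_k-w_k=(1-t_k)b_k-z_k$, Lemma B.1 gives

$$\begin{aligned}
|(g_k-\phi)(R^1_k-R^2_k)|&\le\eta(1-t_k)H_k(b_k)+\eta\big(H_k(w_k)+t_kH_k(b_k)\big)\\
&=\eta\big(H_k(R^1_k)+H_k(R^2_k)\big).
\end{aligned}$$

Sum over $k$. The terms in $\phi$ cancel because $\sum_kR^1_k=\sum_kR^2_k$, which leaves (2). ∎

*Proof of Lemma B.1.* We proceed in four steps.

**Step 1: inequalities in the cone.** For $w\in\mathcal C_k$, divide the mass outside $(k,k)$ into four parts:

$$p=\sum_{j\ne k}w(k,j),\quad p'=\sum_{i\ne k}w(i,k),\quad c=\sum_{i\ne k}w(i,i),\quad o=\sum_{\substack{i,j\ne k\\ i\ne j}}w(i,j).$$

Set

$$\pi=p+p',\qquad \mu=w(k,k)-c,\qquad \nu=\mu-o.$$

Then $g_k=p-p'$, $H_k=\pi+2c+2o$ and $\nu=|w|-H_k$. Since $H_k\le2\eta|w|$,

$$\mu\ge\nu\ge(1-2\eta)|w|,\qquad \pi+2o\le2\eta|w|.\tag{3}$$

The condition $e_k'\le\eta|w|$ reads $\lambda(p+c+o)\le\eta\,(w(k,k)+p')$. As $\lambda\ge\eta$, it gives

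$$\eta\mu\ge\lambda(p+o)-\eta p'.\tag{4}$$

Subtracting $\eta o$ gives $\eta\nu\ge\lambda(p-p')$. The same holds with $p$ and $p'$ exchanged, so

$$\lambda|g_k|\le\eta\nu,\qquad\text{and in particular}\qquad|g_k|\le\nu.\tag{5}$$

**Step 2: weights and test functions.** Let $\pi_l,o_l,\mu_l,\nu_l$ be the quantities above for $b_l\in\mathcal C_l$. Define

$$\beta_l=\begin{cases}1&\text{if }\pi_l\le2\nu_l,\\ 2\nu_l/\pi_l&\text{otherwise.}\end{cases}$$

In both cases $\beta_l\pi_l\le2\nu_l$. By (3),

$$1\ge\beta_l\ge\min\Big\{1,\frac{1-2\eta}{\eta}\Big\}\ge1-2\eta.\tag{6}$$

For each $k$, define a function $f_k$ on cells by $f_k(k,k)=0$ and, for $i,j\ne k$,

$$f_k(k,j)=\beta_k,\qquad f_k(i,k)=-\beta_k,\qquad f_k(i,j)=\beta_i-\beta_j.$$

It takes values in $[-1,1]$ and vanishes on agreement cells.

**Step 3: choosing $\phi$.** Fix $l$. We choose $\phi(b_l)$ in the intersection of the following $d$ closed intervals:

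- $I_l$, with center $g_l(b_l)$ and radius $\eta H_l(b_l)$;
- $I_k$ for each $k\ne l$, with center $\lambda\langle f_k,b_l\rangle$ and radius $\eta(1+\beta_k)\mu_l$.

Intervals that meet pairwise have a common point, so it suffices to check pairs.

*Two intervals $I_k,I_{k'}$ with $k,k'\ne l$.* On the cells counted by $\pi_l$ we have $|f_k-f_{k'}|\le\beta_l$. On those counted by $o_l$ we have $|f_k-f_{k'}|\le2$. The centers therefore differ by at most $\lambda(\beta_l\pi_l+2o_l)$.

If $\eta\ge1/3$, this is at most $\lambda(2\nu_l+2o_l)=2\lambda\mu_l$. By (6), each radius is at least $\lambda\mu_l$, so the intervals meet.

If $\eta\le1/3$, all weights equal one by (6), and (3) gives

$$\lambda(\pi_l+2o_l)\le2\eta\lambda|b_l|\le4\eta(1-2\eta)|b_l|\le4\eta\mu_l.$$

The last expression is the sum of the radii.

*The intervals $I_l$ and $I_k$.* Exchanging the two reports negates both centers and preserves both radii. So it suffices to show that $\max I_k\ge\min I_l$. In this paragraph $p,p',o,\pi,\nu$ refer to $b_l$. Let $\gamma=\max\{\beta_k,1-\beta_l\}$.

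We have $f_k\ge-\gamma$ on the cells $(l,j)$, and $f_k\ge-\beta_l$ on the cells $(i,l)$. Together with (4), this gives

$$\max I_k\ge-\lambda(\gamma p+\beta_lp'+o)+(1+\beta_k)\big(\lambda(p+o)-\eta p'\big).$$

Also $\min I_l\le p-p'-\eta\pi=\lambda p-(1+\eta)p'$. Subtracting and dropping the term $\lambda\beta_ko\ge0$,

$$\max I_k-\min I_l\ge-\lambda(\gamma-\beta_k)p+\big(\lambda(1-\beta_l)+\eta(1-\beta_k)\big)p'.\tag{7}$$

If $\gamma=\beta_k$, this is nonnegative. Otherwise put $s=1-\beta_l-\beta_k>0$. The right side of (7) is then at least

$$-\lambda s(p-p')+\eta(1-\beta_k)p'.$$

Here $\beta_l<1$, so $\nu=\beta_l\pi/2$. By (5), $|p-p'|\le\pi/2$, and hence $p'\ge\pi/4$. Since $s+\beta_l=1-\beta_k\le1$, we also have $s\beta_l\le(1-\beta_k)/4$. Using (5) again,

$$\lambda s(p-p')\le\eta s\nu=\tfrac12\eta s\beta_l\pi\le\tfrac18\eta(1-\beta_k)\pi\le\eta(1-\beta_k)p'.$$

So the intervals meet. This defines $\phi$, and membership in $I_l$ is (a).

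**Step 4: proof of (b).** Fix $k$, and write $\beta=\beta_k$ and $z=\sum_{l\ne k}n_lb_l$. Evaluate $c,o,\pi,\nu$ on $w$ and $v$ with respect to label $k$, and put

$$A=c(w)+c(v),\qquad O=o(w)+o(v),\qquad Y=\sum_{l\ne k}|n_l|\mu_l.$$

Our goal is

$$|g_k(z)-\phi(z)|\le\eta\big(\pi(w)+\pi(v)+2A+2O\big).\tag{8}$$

In each cell, the absolute value of $z$ is at most $w+v$. The triangle inequality on agreement cells gives

$$\begin{aligned}
A\ge\sum_{i\ne k}|z(i,i)|&\ge\sum_{l\ne k}|n_l|\Big(b_l(l,l)-\sum_{i\ne k,l}b_l(i,i)\Big)\\
&=\sum_{l\ne k}|n_l|\big(\mu_l+b_l(k,k)\big)\ \ge\ Y+|z(k,k)|.
\end{aligned}\tag{9}$$

By Step 3, $|\phi(z)-\lambda\langle f_k,z\rangle|\le\eta(1+\beta)Y$. By (6), $|\beta_i-\beta_j|\le2\eta$, so $|\langle f_k,z\rangle-\beta g_k(z)|\le2\eta O$. Therefore

$$|g_k(z)-\phi(z)|\le(1-\lambda\beta)\big(|g_k(w)|+|g_k(v)|\big)+2\eta\lambda O+\eta(1+\beta)Y.\tag{10}$$

If $\beta=1$, then (8) follows from $|g_k|\le\pi$ and $Y\le A$.

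Suppose $\beta<1$. By (9),

$$\nu(w)-\nu(v)\le z(k,k)+A+O\le2A-Y+O.$$

Hence (5) gives

$$\lambda\big(|g_k(w)|+|g_k(v)|\big)\le\eta\big(2\nu(v)+2A-Y+O\big).$$

Since $1-\lambda\beta=\eta+\lambda(1-\beta)$, the right side of (10) is at most $\eta$ times

$$|g_k(w)|+\big[|g_k(v)|+2(1-\beta)\nu(v)\big]+\big[2(1-\beta)A+2\beta Y\big]+(1-\beta+2\lambda)O.$$

We bound these four terms in turn.

- The first is at most $\pi(w)$.
- By (5) and $\nu(v)=\beta\pi(v)/2$, the second is at most $\frac12\beta(3-2\beta)\pi(v)\le\pi(v)$.
- By (9), the third is at most $2A$.
- By (6), the fourth is at most $(2\eta+2\lambda)O=2O$.

This proves (8). ∎

### B.2 Proof of Theorem 4.3 for General Metrics

For $v\in\mathbb R^d$ with zero sum, let $\|v\|$ be the maximum of $\langle f,v\rangle$ over 1-Lipschitz functions $f$ on $(\mathcal X,\operatorname{dist})$. This is the Kantorovich–Rubinstein norm.

Let $X^{ij}\in\mathbb R^d$ be the column of $R^1-R^2$ at cell $(i,j)$. It has zero sum. Put $F=g(R^1)-g(R^2)$.

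Normalizing $f(i)=0$ shows that

$$\|X^{ij}\|\le\sum_k\big(R_k^1(i,j)+R_k^2(i,j)\big)\operatorname{dist}(k,i).$$

The same bound holds with $\operatorname{dist}(k,j)$. Adding the two bounds and summing over cells gives

$$H(R^1)+H(R^2)\ge2\sum_{i\ne j}\|X^{ij}\|+2\sum_i\|X^{ii}\|.\tag{11}$$

The first term is at least $F$, because

$$F=\sum_{i\ne j}\big\langle\operatorname{dist}(\cdot,j)-\operatorname{dist}(\cdot,i),\,X^{ij}\big\rangle\le2\sum_{i\ne j}\|X^{ij}\|.$$

For the second term, let $b_l=R^1_l/|R^1_l|$. These vectors form a basis of $W$, so $X^{ij}=\sum_lb_l(i,j)Z^l$ for some vectors $Z^l\in\mathbb R^d$. By independence of the $b_l$, each $Z^l$ has zero sum. Put $T=\sum_l\|Z^l\|$. The triangle inequality and (3) give

$$\sum_i\|X^{ii}\|\ge\sum_l\Big(b_l(l,l)-\sum_{i\ne l}b_l(i,i)\Big)\|Z^l\|\ge(1-2\eta)T.$$

Let $K_l,K_l'$ be the two marginals of $b_l$. Both put mass at least $1-\eta$ on $l$, so $\|K_l-K_l'\|_1\le2\eta$. Hence

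$$F=\sum_l\sum_j\big(K_l'(j)-K_l(j)\big)\big\langle\operatorname{dist}(\cdot,j),Z^l\big\rangle\le2\eta T.$$

Substituting into (11) yields

$$H(R^1)+H(R^2)\ge F+\frac{1-2\eta}{\eta}F=\frac{1-\eta}{\eta}F.\qquad∎$$

### B.3 Proof of Proposition 4.4

The maximum-volume argument and the proof of Theorem 4.2 apply unchanged to the rows of $[Q\ \ Q']$. It remains to prove Lemma B.1 for such rows when $\eta\le1/3$.

Scale $b_l=(K_l;K_l')$ so that both halves are probability vectors, and let $e_l,e_l'\le\eta$ be their errors. Set $\phi(b_l)=\lambda(e_l'-e_l)$. Then (a) is immediate.

For (b), let $z=\sum_{l\ne k}n_lb_l$. Then

$$g_k(z)-\phi(z)=\sum_{l\ne k}n_l\big(K_l(k)-K_l'(k)+\lambda(e_l-e_l')\big).$$

The triangle inequality on the coordinates other than $k$, in both halves, gives

$$H_k(w)+H_k(v)\ge\sum_{l\ne k}|n_l|\big(2-2e_l-2e_l'+K_l(k)+K_l'(k)\big).$$

We compare the sums term by term. Since $K_l(k)\le e_l$ and $K_l'(k)\ge0$,

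$$\begin{aligned}
&K_l(k)-K_l'(k)+\lambda(e_l-e_l')-\eta\big(2-2e_l-2e_l'+K_l(k)+K_l'(k)\big)\\
&\qquad\le2(e_l-\eta)+(3\eta-1)e_l'\le0.
\end{aligned}$$

Exchanging the reports gives the same bound for the opposite sign. This proves (b). ∎

## C Proofs for Section 4.2

The matrix $\bar J$ is an average of $N$ independent matrices of Frobenius norm one, and its mean is $J$. Hence $\mathbb E\|\bar J-J\|_F\le1/\sqrt N$.

We use McDiarmid's inequality [McDiarmid 1989]. If changing one of $N$ independent variables changes a function by at most $c$, then the function exceeds its mean by $t$ with probability at most $\exp(-2t^2/(Nc^2))$. Here $c=\sqrt2/N$. So with probability at least $1-\rho$,

$$\|\bar J-J\|_F\le\epsilon:=\frac{1+\sqrt{\ln(1/\rho)}}{\sqrt N}.\tag{12}$$

*Proof of Proposition 4.6.* Assume (12), and let $\Pi$ be the orthogonal projection onto $\hat W$. The true row space is a candidate for $\hat W$, so $\|\bar J(I-\Pi)\|_F\le\epsilon$. Hence $\|J(I-\Pi)\|_F\le2\epsilon$, and

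$$\|R-R\Pi\|_F\le\frac{2\epsilon}{\sigma}\le\tau:=\frac{\xi q_{\min}}{2d^2}.$$

The rows of $R\Pi$ lie in $\hat W$ and sum to $r$. With $q_k=|R_k|$, we have $\|R_k\Pi-R_k\|_1\le d\tau\le\xi q_k/4$.

Let $R^*_k=\Lambda(R_k\Pi)$. Smoothing adds at least $\xi q_k/(2d^2)\ge\tau$ to every entry, so $R^*\ge0$. Moreover,

$$\|R^*_k-R_k\|_1\le\tfrac32\xi q_k,\qquad|R_k^*|\ge(1+\xi)(1-\xi/4)q_k\ge q_k.$$

Thus $R^*$ is an $(\eta+2\xi)$-table with nonzero rows. Its marginals are strictly diagonally dominant, so it has rank $d$ and row space $\Lambda\hat W$. Applying Theorem 4.3 as in the proof of (1) gives

$$|\bar C-g(R^*)|\le(\eta+2\xi)H(R^*).$$

Finally, $|g(R^*)-g(R)|\le\frac32\xi$, $H(R^*)\le H(R)+3\xi$ and $H(R)\le1$. Therefore

$$|\bar C-g(R)|\le\eta H(R)+2\xi+\tfrac32\xi+\tfrac32\xi.\qquad∎$$

*Proof of Proposition 4.7.* Consider all products $\tilde P\tilde R$, where $\tilde P$ is column-stochastic and $\tilde R$ is an $\eta$-table of total mass one. Let $\mathcal A$ be the set of those with $g(\tilde R)\ge\eta H(\tilde R)$, and $\mathcal B$ the set of those with $g(\tilde R)\le-\eta H(\tilde R)$. Both sets are nonempty and compact. Define

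$$\Phi(\bar J)=\min_{Z\in\mathcal B}\|\bar J-Z\|_F-\min_{Z\in\mathcal A}\|\bar J-Z\|_F.$$

Suppose $\hat x\succ\hat x'$, that is, $g(R)>\eta H(R)$. Then $J\in\mathcal A$.

If $J=\tilde P\tilde R$ for any such pair, then $\tilde R$ has the same row space as $J$, because $J$ has rank $d$. So $\tilde R$ is an explanation, and (2) gives

$$g(\tilde R)+\eta H(\tilde R)\ge g(R)-\eta H(R)>0.$$

Hence $J\notin\mathcal B$ and $\Phi(J)>0$. Since $\Phi$ is 2-Lipschitz, $\mathbb E\,\Phi(\bar J)\ge\Phi(J)-2/\sqrt N$, which is positive for large $N$. The case $\hat x'\succ\hat x$ is symmetric. ∎

## D Proofs for Section 4.3

*Proof of Theorem 4.8, part 1.* Let $\ell_s$ be the minimum of $h_s$ over all explanations, and set $S_s=-\ell_s$. Suppose $S_s\le S_t$. Let $\tilde R$ attain $\ell_t$, and write $\tilde h_s,\tilde h_t$ for its errors. Then

$$\tilde h_t=\ell_t\le\ell_s\le\min\{h_s,\tilde h_s\}.$$

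Marginalize $R$ and $\tilde R$ to reports $s$ and $t$. Inequality (2) becomes

$$(1-\theta)(h_t+\tilde h_s)\le(1+\theta)(h_s+\tilde h_t).$$

It follows that

$$(1-\theta)h_t\le(1+\theta)h_s+2\theta\tilde h_t\le(1+3\theta)h_s.$$

This is the contrapositive of the claim. ∎

*Proof of Theorem 4.8, part 2.* Choose an explanation $R^*$ with no zero row, for example by maximizing the smallest row mass. Let $K_s$ be its misreport matrix for report $s$, with rows scaled to sum to one. Strict diagonal dominance gives $\|K_sf\|_\infty\ge(1-2\eta)\|f\|_\infty$ for every $f$. In particular, $K_s$ is invertible and the rows of $R^*$ form a basis of $W$.

Let $D$ be the distance matrix and $\hat q_s$ the label frequencies of report $s$. Define

$$G_s=K_s^{-1}D,\qquad S_s=\sum_j\hat q_s(j)\,G_s(j,j).$$

Expanding the true rows in the scaled rows of $R^*$ shows that the true misreport matrices satisfy $Q_s=MK_s$ for one matrix $M$. Hence $\Psi=\operatorname{Tr}(MD)=\operatorname{Tr}(Q_sG_s)$ does not depend on $s$, and

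$$\Psi-S_s=\sum_{k\ne j}Q_s(k,j)\big(G_s(j,k)-G_s(j,j)\big).\tag{13}$$

Fix $k\ne j$ and let $f=K_s^{-1}\big(D(\cdot,k)-D(\cdot,j)\big)$. The last factor in (13) is $f(j)$. Put $\kappa=1/(1-2\eta)$. The triangle inequality gives $\|f\|_\infty\le\kappa D(j,k)$.

Let $e=1-K_s(j,j)\le\eta$. The identity $(K_sf)(j)=D(j,k)$ gives

$$f(j)\ge\frac{1-\kappa e}{1-e}\,D(j,k)\ge\kappa\,\frac{1-3\eta}{1-\eta}\,D(j,k)=\kappa\alpha D(j,k).$$

So $\kappa\alpha h_s\le\Psi-S_s\le\kappa h_s$ for every $s$. If $h_s<\alpha h_t$, then

$$\Psi-S_s\le\kappa h_s<\kappa\alpha h_t\le\Psi-S_t,$$

and hence $S_s>S_t$. ∎
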